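# A Short Proof of the Separability Theorem for Conjunctive Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kimelfeld and Ré proved that it is coNP-complete, even over a fixed schema, to decide whether the labeled entities of a database can be linearly separated by conjunctive feature queries. We give a simpler proof. The original argument sorts the equivalence classes of a preorder on the entities and computes the weights of a classifier recursively. We replace that construction with the expansion of one product, using only the closure of the queries under conjunction. With the roles of queries and entities exchanged, the same identity yields their characterizations of VC dimension and identifiability. We also give a much smaller reduction for their $\Sigma_2^P$-completeness theorem on queries without self joins.

**Keywords:** conjunctive queries; linear separability; feature engineering; inclusion–exclusion

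## 1. INTRODUCTION

A classifier sees an entity of a database only through its features. When the features are queries, the query language therefore limits what can be learned. Kimelfeld and Ré [8] formalized this setting and studied three questions about it: whether any features fit the training data (*separability*), how many entities given features can shatter (*VC dimensionality*), and whether given features can be linearly independent (*identifiability*).

### 1.1 The Separability Theorem

We take as the main theorem of [8] its Theorem 5.1: separability by conjunctive queries (CQs) and linear classifiers is coNP-complete, and it is hard over a fixed schema. The substance of the theorem is that separation can fail only because two entities have opposite labels and satisfy the same CQs.

The proof in [8] defines a preorder on the entities, passes to its equivalence classes, and sorts these topologically. It then assigns a query to each class, defines weights by recursion along the order, and verifies the resulting classifier.

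### 1.2 Proposed Proof

None of these steps is needed. A product of indicator functions of CQs is again the indicator of a CQ. Hence a *polynomial* in conjunctive features is already a *linear* function of conjunctive features, and it is enough to interpolate the labels by a polynomial.

For hardness, we use one binary relation that holds the input graph, a triangle and two entities. The reduction in [8] uses a ternary relation that holds two copies of the graph and a clique.

We also reprove Theorems 5.2, 6.1, 7.2 and 7.7 of [8]. The last three require that queries be compared on entities only, and Theorem 6.1 needs a further correction (Comment 5.3). These points do not affect the two separability theorems, which we prove exactly as stated.

### 1.3 Organization

Section 2 fixes notation, and Section 3 proves the identity. Section 4 contains the entire proof of the main theorem. Sections 5 and 6 treat VC dimension and identifiability. Sections 7 and 8 discuss earlier work and conclude. Queries without self joins are handled in the appendix.

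## 2. PRELIMINARIES

### 2.1 Relational Databases

An *entity schema* is a relational schema with a distinguished unary symbol $\eta$. An *instance* $I$ is a finite set of facts, and its *entities* are the constants $e$ with $\eta(e)\in I$. A *homomorphism* from $I$ to $J$ is a map on constants that sends each fact of $I$ to a fact of $J$. It is an *endomorphism* if $J=I$.

### 2.2 Queries

A *feature* is a unary CQ $\pi(x)\leftarrow\phi_1,\dots,\phi_m$, where the $\phi_i$ are relational atoms without constants and $x$ occurs in one of them. It *selects* an entity $e$ of $I$ if some homomorphism from its body to $I$ sends $x$ to $e$. It is *self-join free* if no relation symbol occurs twice, and *connected* if the incidence graph of its atoms and variables is connected.

On the entities of $I$, the function $\pi^I$ equals $1$ where $\pi$ selects and $-1$ elsewhere. The *indicator* of $\pi$ is the $0/1$ function $(1+\pi^I)/2$. A *statistic* is a finite sequence $\Pi=(\pi_1,\dots,\pi_n)$ of features.

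### 2.3 Classifiers

A *training instance* $(I,\lambda)$ gives every entity $e$ of $I$ a label $\lambda(e)\in\{-1,1\}$. A statistic $\Pi$ *separates* it if there are reals $w_0,\dots,w_n$ such that, for all entities $e$,

$$\lambda(e)=1\iff \sum_{i=1}^n w_i\,\pi_i^I(e)\ \ge\ w_0. \tag{1}$$

Writing the indicators in place of the $\pi_i^I$ gives the same notion, since it only changes the weights and the threshold.

The problem *(Lin, CQ)-separability* asks, given an entity schema and a training instance, whether some statistic separates the instance.

## 3. AN INTERPOLATION IDENTITY

The following is a classical form of inclusion–exclusion.

**LEMMA 3.1.** *Let $X$ be a finite set, and let $F$ be a set of functions $X\to\{0,1\}$ that is closed under pointwise products. Assume that for each $u\in X$ some $f\in F$ has $f(u)=1$. Write $u\sim v$ if $f(u)=f(v)$ for all $f\in F$. Then every $g:X\to\mathbb R$ that is constant on the classes of $\sim$ is a linear combination of members of $F$.*

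PROOF. It suffices to consider the indicator of the class of a point $u$, which is

$$\prod_{f\in F:\ f(u)=1} f\ \cdot \prod_{f\in F:\ f(u)=0}(1-f).$$

Multiply out. Up to sign, every term is a nonempty product of members of $F$, and so belongs to $F$. $\square$

## 4. SEPARABILITY W.R.T. CQS

### 4.1 Complexity Results

**THEOREM 4.1** ([8, Theorem 5.1]). *(Lin, CQ)-separability is coNP-complete. It is coNP-hard even with two entities, over the fixed schema consisting of $\eta$ and one binary symbol.*

**THEOREM 4.2** ([8, Theorem 5.2]). *If the features are required to be self-join free, then separability is $\Sigma_2^P$-complete.*

We prove the first theorem here and the second in the appendix.

### 4.2 Proof of Theorem 4.1

Call two entities of $I$ *twins* if the same features select them.

**Membership.** We claim that *$(I,\lambda)$ is separable if and only if no twins have opposite labels.* The condition is necessary, because twins receive the same feature values.

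For sufficiency, let $F$ be the set of indicators of all features, as functions on the entities of $I$. It contains the constant $1$, given by $\pi(x)\leftarrow\eta(x)$. It is closed under products: conjoin two bodies, renaming variables so that only the head variable is shared. By Lemma 3.1, $\lambda$ is itself a linear combination of indicators. This combination, with threshold $0$, separates the instance.

Next, *$e$ and $e'$ are twins if and only if one endomorphism of $I$ sends $e$ to $e'$ and another sends $e'$ to $e$.* Endomorphisms preserve selection, by composition. Conversely, read $I$ as the body of a query, with its constants as variables and $e$ as the head. This query selects $e$, so it selects any twin $e'$. The witnessing homomorphism is an endomorphism that sends $e$ to $e'$, and symmetry gives the other one.

Thus two oppositely labeled entities and two endomorphisms form a certificate of inseparability, and the problem is in coNP.

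**Hardness.** We reduce 3-colorability, which is NP-complete [6], to inseparability. Given a graph $G=(V,E)$, take new constants $a,b,1,2,3$. The entities are $a$ and $b$, with opposite labels. The binary relation consists of:

- the edges of $G$ and of the triangle on $\{1,2,3\}$, in both directions;
- arcs from $b$ to $1,2,3$;
- arcs from $a$ to $1,2,3$ and to every vertex in $V$.

Sending $b$ to $a$ and fixing everything else is an endomorphism. So the instance is inseparable exactly when some endomorphism sends $a$ to $b$. Such an endomorphism sends $V$ into the out-neighbors $1,2,3$ of $b$, and hence properly 3-colors $G$. Conversely, a proper 3-coloring extends to an endomorphism by sending $a$ to $b$ and fixing $b,1,2,3$. $\square$

**COMMENT 4.3.** The argument also provides a statistic of polynomial size. Suppose that $I$ has $n$ entities. The $n$ queries obtained above from $I$ already tell all non-twins apart, so Lemma 3.1 applies to their conjunctions. Choosing a basis among the indicators leaves at most $n$ features, each with at most $n|I|$ atoms. (The features built in [8] have $|I|$ atoms.) $\square$

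## 5. VC DIMENSIONALITY W.R.T. CQS

In this section and the next, every feature is taken to contain the atom $\eta(x)$ for its head variable $x$. Adding this atom does not change $\pi^I$, and it makes two features equivalent precisely when they always select the same entities. The theorems of [8] must be read this way, since otherwise the bodies $R(x)$ and $\eta(x),R(x)$ would give inequivalent features with identical values. A feature is *selective* if it is not equivalent to $\rho_0(x)\leftarrow\eta(x)$.

We now apply Lemma 3.1 with queries as the points and entities as the functions. The role of conjunction is played by the *direct product* $J\times J'$. It has a fact $R((c_1,c_1'),\dots,(c_k,c_k'))$ for every $R(c_1,\dots,c_k)\in J$ and $R(c_1',\dots,c_k')\in J'$. A homomorphism into $J\times J'$ is a pair of homomorphisms into the factors. Hence a feature selects $(e,e')$ if and only if it selects both $e$ and $e'$.

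**LEMMA 5.1.** *Let $\rho_1,\dots,\rho_d$ be connected, selective and pairwise inequivalent. Let $K$ be an instance in which each of $\rho_0,\dots,\rho_d$ selects some entity. Then there is an instance $I\supseteq K$, with a homomorphism to $K$, such that $1,\rho_1^I,\dots,\rho_d^I$ are linearly independent.*

PROOF. The *pattern* of an entity is the $0/1$ function on $X=\{\rho_0,\dots,\rho_d\}$ that records which of these features select it. Let $F$ be the set of patterns that occur in instances having a homomorphism to $K$. Direct products show that $F$ is closed under multiplication. The entities of $K$ show that each point of $X$ receives the value $1$ from some pattern.

Of any two points of $X$, one, say $\rho_i$, selects an entity $e$ of some instance $J$ that the other does not select. Let $k$ be an entity of $K$ selected by $\rho_i$. The pattern of $(e,k)$ in $J\times K$ belongs to $F$ and tells the two points apart. By Lemma 3.1, $F$ spans $\mathbb R^X$.

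Let $I$ be the disjoint union of $K$ and one witnessing instance for each pattern in $F$. It has a homomorphism to $K$. A connected body maps into a single part of the union, so every pattern in $F$ occurs in $I$. Hence the indicators of $\rho_0,\dots,\rho_d$ on $I$ are linearly independent. They span the same space as $1,\rho_1^I,\dots,\rho_d^I$. $\square$

One may always take for $K$ the *full instance*, which has a single constant and all facts over it.

A statistic $\Pi$ *shatters* a set of entities of an instance if every labeling of that set can be realized as in (1). Its *VC dimension* is the largest size of such a set, over all instances.

**THEOREM 5.2** (cf. [8, Theorem 6.1]). *If the features of $\Pi$ are connected and selective, and form $d$ equivalence classes, then the VC dimension is $d+1$.*

PROOF. Keep one feature $\rho_i$ from each class. By Lemma 5.1, there are $d+1$ entities on which $1,\rho_1^I,\dots,\rho_d^I$ form a basis. Every labeling of these entities is a linear combination of the basis, so they are shattered.

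Given $d+2$ entities of any instance $I$, choose reals $c_e$, not all zero, with $\sum_e c_e\,(1,\rho_1^I(e),\dots,\rho_d^I(e))=0$. Some $c_e$ is negative. Label $e$ positively exactly when $c_e\ge0$. Weights that realize this labeling would make $\sum_e c_e\big(\sum_i w_i\rho_i^I(e)-w_0\big)$ positive, but this sum is zero. $\square$

**COMMENT 5.3.** In [8], the shattered set must comprise *all* entities of the instance. If the features apply $\eta$ only to their head variable, this makes no difference, since the $\eta$-facts of the other entities can be deleted.

For general features, the formula $d+1$ fails under that definition. Let $\pi_k$ say that $x$ starts a directed walk of $k$ edges through entities. Then $\pi_3$ and $\pi_4$ are connected, selective and inequivalent. On an instance with only three entities they agree, because a walk of three edges must revisit an entity. So no such instance is shattered. $\square$

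## 6. IDENTIFIABILITY WITH CQS

A statistic $\Pi=(\pi_1,\dots,\pi_n)$ is *linearly identifiable* if $\pi_1^I,\dots,\pi_n^I$ are linearly independent for some $I$. It is *affinely identifiable* if they are affinely independent for some $I$. Linearly independent vectors are affinely independent, and affinely independent vectors are distinct.

### 6.1 Connected CQs

**THEOREM 6.1** ([8, Theorem 7.2]). *For connected features, each kind of identifiability holds if and only if no two features are equivalent.*

PROOF. Equivalent features give equal vectors. If no two are equivalent, then at most one is not selective, and its vector is the constant $1$. Apply Lemma 5.1 to the others. $\square$

### 6.2 Disconnected CQs

Following [8], let $\pi^c$ be the connected component of the head variable in $\pi$. Let $\pi^d$ be the Boolean query formed by the remaining atoms, and let $\pi^b$ be $\exists x\,\pi(x)$. Thus $\pi^I=(\pi^c)^I$ if $\pi^d$ holds in $I$, and $\pi^I$ is the constant $-1$ otherwise.

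Call two distinct indices $i,j$ a *collision* if $\pi_i^c$ and $\pi_j^c$ are equivalent. Call $i$ *forced* if $\bigwedge_{l\ne i}\pi_l^b$ entails $\pi_i^d$. The statistic is *weakly redundant* if it has at least two collisions, or a collision whose indices are both forced.

**THEOREM 6.2** ([8, Theorem 7.7]). *Suppose that every $\pi_i^c$ is selective. Then each kind of identifiability holds if and only if $\Pi$ is not weakly redundant.*

PROOF. Suppose that the vectors $\pi_l^I$ are distinct. Then at most one feature selects nothing in $I$. Every collision contains an index $i$ with $\pi_i^d$ false in $I$, and $\pi_i$ must be that one feature. All other $\pi_l^b$ hold in $I$, so $i$ is not forced. Two collisions would have the form $\{i,j\}$ and $\{i,k\}$, and then $\{j,k\}$ would be a collision without $i$, which is impossible. So $\Pi$ is not weakly redundant.

Conversely, suppose that $\Pi$ is not weakly redundant. If there is no collision, apply Lemma 5.1 to $\pi_1^c,\dots,\pi_n^c$ and the full instance. Every $\pi_l^d$ holds in the resulting $I$, so the $\pi_l^I$ are linearly independent.

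Otherwise, the only collision has an unforced index, say $n$. Choose $K$ that satisfies $\pi_l^b$ for all $l<n$ but not $\pi_n^d$. Apply Lemma 5.1 to $\pi_1^c,\dots,\pi_{n-1}^c$ and $K$. The resulting $I$ has homomorphisms to and from $K$, so it satisfies the same Boolean CQs. The feature vectors are therefore $(\pi_1^c)^I,\dots,(\pi_{n-1}^c)^I$ and the constant $-1$, which are linearly independent. $\square$

## 7. RELATED WORK

The theorems above are due to Kimelfeld and Ré [8], as is the criterion in terms of twins (their Lemma 5.8). The closest later works are their journal version [9] and the paper of Barceló, Baumgartner, Dalmau and Kimelfeld [2], which bounds the number, size and width of the features. As we recall it, [2] reuses the ordering construction of [8] and already states the lower bound for one binary relation, so we claim no novelty for that strengthening. Our detailed comparison is with [8], as the full texts of [2, 9] were not available to us.

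The ingredients are classical. Lemma 3.1 is a finite case of the Stone–Weierstrass theorem, and a $0/1$ case of the Dedekind–Artin independence of characters [1]. Minsky and Papert [11] used the same expansion to write Boolean predicates as linear combinations of conjunctions. Reading an instance as a query, and encoding colorability by a homomorphism, go back to Chandra and Merlin [3]. Multiplicativity under direct products was exploited by Lovász [10], and linear independence of the *answer counts* of CQs appears in [4, 5]. The upper bound in Theorem 5.2 is the standard argument for halfspaces.

Our contribution is the use of the expansion in place of the ordering arguments of [8], together with the smaller reductions.

## 8. CONCLUDING REMARKS

The table that records which CQs select which entities is closed under multiplication in two ways. Conjunction multiplies its columns, and this gives the separability theorem. The direct product multiplies its rows, and this gives the theorems on VC dimension and identifiability.

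The proof of the twin criterion makes no use of homomorphisms. It applies unchanged to every query language that contains $\eta(x)$ and is closed under conjunction. For any such language, deciding separability reduces to telling two entities apart.

## APPENDIX

## A. PROOF OF THEOREM 4.2

**Membership.** As in [8], we guess a statistic and check it. If an instance with $n$ entities is separable, then $n$ features suffice: discard those that select nothing, and keep a basis among the remaining vectors $\pi_i^I$. Each of these features has at most one atom per nonempty relation of $I$, so it has polynomial size.

Guess the features and evaluate them with an NP oracle. By scaling, (1) is solvable if and only if it is solvable with the sum at most $w_0-1$ on every negative entity. This is a system of linear inequalities, whose feasibility is decidable in polynomial time [7]. So the problem is in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^P$.

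**Reduction.** It is $\Pi_2^P$-complete to decide $\forall\mathbf x\,\exists\mathbf y\,\varphi$ for a 3-CNF formula $\varphi=c_1\wedge\dots\wedge c_m$ with $m\ge1$ [12]. We reduce this problem, which is also the starting point in [8], to inseparability.

Let $\mathbf v_j$ list the variables of $c_j$. The constants are $a,b,0,1$ and the variables of $\varphi$. The entities are $a$, labeled $1$, and $b$, labeled $-1$. There is a symbol $X_i$ for each $x_i$ in $\mathbf x$ and a symbol $C_j$ for each clause. Besides $\eta(a)$ and $\eta(b)$, the instance $I$ has two kinds of facts.

- *Table facts*, for $e\in\{a,b\}$: $X_i(e,0,1)$, and $C_j(e,\mathbf t)$ for each assignment $\mathbf t$ to $\mathbf v_j$ that satisfies $c_j$.
- *Formula facts*: $X_i(a,x_i,1)$, $X_i(a,0,x_i)$ and $C_j(a,\mathbf v_j)$.

Sending $b$ to $a$ and fixing the rest is an endomorphism, so every feature that selects $b$ also selects $a$. Hence the instance is separable if and only if some self-join-free feature selects $a$ but not $b$.

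**Correctness.** Suppose that an assignment $\alpha$ to $\mathbf x$ has no satisfying extension. Let $\pi(z)$ consist of all atoms $C_j(z,\mathbf v_j)$ and, for each $i$, the atom

$$X_i(z,x_i,u_i)\ \text{ if }\alpha(x_i)=0,\qquad X_i(z,u_i,x_i)\ \text{ if }\alpha(x_i)=1,$$

where $u_i$ is a fresh variable. This feature is self-join free, and it selects $a$ through the formula facts. A homomorphism with $z\mapsto b$ could use only table facts, and would therefore give a satisfying extension of $\alpha$. So $\pi$ does not select $b$.

Now suppose that every assignment to $\mathbf x$ has a satisfying extension. Let a self-join-free feature select $a$ through a homomorphism $\mu$. The image of its body contains at most one $X_i$-fact for each $i$. Put $\alpha(x_i)=0$ if the image contains $X_i(a,x_i,1)$, and $\alpha(x_i)=1$ otherwise. Extend $\alpha$ to a satisfying assignment $\sigma$.

Let $h$ send $a$ to $b$, act as $\sigma$ on the variables of $\varphi$, and fix $b,0,1$. Then $h$ sends $\eta$-facts to $\eta(b)$ and table facts to table facts. It sends each formula fact in the image to $X_i(b,0,1)$ or to $C_j(b,\sigma(\mathbf v_j))$, and these are table facts too. Hence $h\circ\mu$ is a homomorphism from the body to $I$, and the feature also selects $b$. $\square$
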